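# Distribution-Free Error Estimation for Rules of Small Split Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—A discrimination rule is trained on $n$ observations, and its probability of error must be estimated from the same observations, with nothing known about their distribution. The usual guarantees require the trained classifiers to have limited capacity or the rule to be stable. A different sufficient condition is given here. Fix the point to be classified, regard the first half of the sample as a parameter and the second half as the argument of the loss, and let $V$ bound the Vapnik–Chervonenkis dimension of the resulting class. It is shown that some estimate has mean-square error $O(\sqrt{V/n}\,\log^{7/2}n)$, and that $n^{-1+o(1)}$ is attainable whenever $V=n^{o(1)}$. A lower bound shows that this exponent is optimal, and that the range of $V$ allowing consistent estimation is optimal up to logarithms. With $M$ classes, every potential function rule has $V<M$. So does the rule that adds the scores of two arbitrary learning algorithms trained on the two halves.

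## I. Introduction

Let $Z=(X,\theta)$ have an unknown distribution $P$ on $\mathcal Z=\mathcal X\times\{1,\dots,M\}$, and let $D_n=(Z_1,\dots,Z_n)$ consist of independent copies of $Z$. A known rule $g_n$ has probability of error

$$L_n=\Pr[g_n(X,D_n)\ne\theta\mid D_n].$$

We ask for which rules there is an estimate $\hat L_n=\hat L_n(D_n)$ that makes

$$\sup_P E(\hat L_n-L_n)^2 \tag{1}$$

small.

There are two classical answers. Resubstitution works if the trained classifier belongs to a class of small VC dimension (Vapnik and Chervonenkis [2]). The deleted, or leave-one-out, estimate works if removing an observation seldom changes a decision (Rogers and Wagner [3]; see also [4]–[6]). Devroye and Wagner [1] applied the second principle to potential function rules, which choose the class $j$ maximizing $\sum_iK(x,X_i,\theta_i)I_{[\theta_i=j]}$. They bounded (1) by $O(\rho^*M/\sqrt n)$, where $\rho^*$ bounds the ratio of any two nonzero values of $K$. They also showed that the deleted estimate cannot beat the order $n^{-1/2}$. Related limits for cross-validation are in [7].

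For the deleted estimate, some restriction on $K$ is necessary. Adapting an example in [1], take $K(x,y,1)=1$, $K(x,y,2)=n-3/2$, and $\Pr[\theta=2]=1/n$. With probability at least $1/e$, exactly one label equals 2. Then $L_n=1/n$, while the deleted estimate equals one.

The general question has recently been taken up by Gastpar *et al.* [8] and Feldman *et al.* [9]. Both exhibit rules for which every estimate fails. Their upper bounds rest on stability, on the validity of resubstitution, or, in [9], on a combination of the two for rules that memorize exceptions. The condition studied here needs neither.

Put $h=\lceil n/2\rceil$ and write a training sequence as $(a,b)$, with $a\in\mathcal Z^h$ and $b\in\mathcal Z^{n-h}$. For $z=(x,\theta)$ let

$$\ell(z;a,b)=I_{[g_n(x,(a,b))\ne\theta]},\qquad \mathcal F_z=\{\ell(z;a,\cdot):a\in\mathcal Z^h\}.$$

The *split dimension* of $g_n$ is the supremum over $z$ of the VC dimension of $\mathcal F_z$. By a theorem of Kremer, Nisan, and Ron [10], it measures how much the first half must tell the second, under product distributions, to settle the loss at one given point. The trained classifier as a whole may be arbitrarily complex. Here are three examples.

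1) *Sums of scores.* Suppose $g_n$ maximizes $v_j(x,a)+v'_j(x,b)$ over $j$, with ties broken in a fixed order. The functions $v_j,v'_j$ are arbitrary. For fixed $z$, the decision is correct exactly when $(v'_\theta-v'_j)_{j\ne\theta}$ lies in an orthant whose corner depends on $a$. The split dimension is therefore at most $M-1$. This covers all potential function rules, including the Gaussian and triangular kernels excluded in [1]. It also covers any two algorithms, however unstable, that are trained on the two halves and have their scores averaged.

2) *Limited memory.* Suppose that, once $x$ is given, the decision can be computed in one pass over the sample with $s$ bits of memory. Then $|\mathcal F_z|\le2^s$, so the split dimension is at most $s$. The rule need not be symmetric.

3) *Functions of sums.* Suppose the decision at $x$ is determined by the signs of $k$ polynomials of degree at most $d$ in $p$ real sums $\sum_i\phi_j(x,Z_i)$. A class defined by $k$ such polynomials with $p$ real parameters has VC dimension at most $2p\log_2(8edk)$ [11], so this bounds the split dimension. Local polynomial rules and kernel naive Bayes rules are of this type.

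Throughout, $n\ge3$, $V\ge1$ is an integer, and $C$ denotes universal constants.

**Theorem 1:** Every rule of split dimension at most $V$ has an estimate with

$$\sup_PE(\hat L_n-L_n)^2\le C(\log n)^{7/2}\sqrt{V/n}.$$

**Theorem 2:** Every rule of split dimension at most $V$ has an estimate with

$$\sup_PE(\hat L_n-L_n)^2\le\frac1n\exp\Big(C\sqrt{\log n\,\log(V\log n)}\Big).$$

**Theorem 3:** For each integer $1\le k\le n$ there is a symmetric two-class rule on $\mathbb R^2$, of split dimension at most $Ck\log(k+1)$, for which every estimate satisfies

$$\sup_PE(\hat L_n-L_n)^2\ge\frac{k}{16n}.$$

Thus (1) can be made to tend to zero whenever $V=o(n/\log^7n)$, while this can fail for $V=O(n\log n)$. If $V=n^{o(1)}$, the training sample is as good as an independent test set of size $n^{1-o(1)}$. In particular, the order $n^{-1/2}$ in [1] is a limitation of the deleted estimate, which other estimates overcome for a much larger family of rules.

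The idea is as follows. A block of the second half becomes available for testing when it is replaced by a copy of a block from the first half. Making or not making this replacement in each of $q$ blocks gives a cube of $2^q$ training sequences. We can measure the error at every vertex except the one we want. We regress these measurements on losses at reference points from the first half, since those losses can be computed at the missing vertex too.

There are two difficulties. The test blocks are themselves part of the missing vertex, which is handled in Lemma 3. Also, copies are not new observations, which is handled differently in the proofs of Theorems 1 and 2.

Several ingredients are borrowed. Predicting one exchangeable point from the others is the method of Haussler, Littlestone, and Warmuth [12]. Matching a function to a small class by its values at sampled inputs appears, in a communication setting, in Ghazi *et al.* [13]. The covering bound in Lemma 1 is of the type studied by Zhang [14]. Entropy penalties on convex hulls are treated in [15], and uniform bounds for medians over blocks in [16]. The example for Theorem 3 is a real-valued variant of Shamir's secret sharing [17].

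## II. Proofs

We make the measurability assumptions customary in VC theory. In Theorems 1 and 2 we may assume that $n$ is large. Estimates may be randomized, since averaging over the randomization does not increase (1).

We use symmetrization, the inequalities of Pinsker and Efron–Stein, and the following standard facts [4], [18], [19].

- *Sauer.* A class of VC dimension at most $V$ has at most $(k+1)^V$ restrictions to $k$ points.
- *Haussler.* Under any probability measure, such a class has an $L^1$ net of radius $\gamma$ with at most $e(V+1)(2e/\gamma)^V$ members.
- *Vapnik–Chervonenkis.* Suppose a family of sets picks out at most $s$ subsets of any $N$ points. Then all its frequencies in an i.i.d. sample of size $N$ are within $1/4$ of their probabilities, except with probability $8se^{-N/512}$.
- *Dudley.* Suppose a class of functions bounded by one has, on every sample of size $k$, a sup-norm cover of radius $\gamma$ and size at most $\mathcal N(\gamma)$. Then its expected largest deviation of sample mean from true mean is at most $Ck^{-1/2}\big(1+\int_{k^{-1/2}}^1\sqrt{\log\mathcal N(\gamma)}\,d\gamma\big)$.
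- *Bonami.* For $p\ge2$, the $L^p$ norm of a degree-$k$ polynomial in independent random signs is at most $p^{k/2}$ times its $L^2$ norm.

Both estimates start from the same construction. Write $D_n=(A,B)$ and

$$r(a,b)=\int\ell(z;a,b)\,P(dz),$$

so that $L_n=r(A,B)$. Let $q,m,N$ be positive integers with $2^q\ge n^2$ and $qmN\le n/4$.

The first $\lfloor n/4\rfloor$ members of $A$ are the *reference points*. From the remainder of $A$ take disjoint blocks $G_{s,i}$ of length $m$, for $s\le q$ and $i\le N$. Write $B=(T_1,\dots,T_q,R)$, where each $T_s$ has length $m$.

Give $\Omega=\{0,1\}^q$ the uniform probability measure, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $G=(G_1,\dots,G_q)\in(\mathcal Z^m)^q$ and $c,\omega\in\Omega$, let $b(\omega)$ be $B$ with $T_s$ replaced by $G_s$ whenever $\omega_s\ne c_s$. Thus $b(c)=B$. Define

$$\mathcal H=\{\omega\mapsto\ell(Z_i;a',b(\omega)):\ i\le\lfloor n/4\rfloor,\ a'\in\mathcal Z^h\}.$$

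By Sauer's bound, $\log(2|\mathcal H|+1)\le CqV$. Let $d(y)$ be the distance from $y\in\mathbb R^\Omega$ to the convex hull of $\mathcal H$.

**Lemma 1:** If $b(\cdot)$ is independent of the reference points, then

$$E\sup_a d\big(r(a,b(\cdot))\big)^2\le\frac{CqV\log^2n}{n}.$$

*Proof:* Condition on $b(\cdot)$. Put $k=\lfloor n/4\rfloor$ and $\sigma_z(v)=\max_a\langle v,\ell(z;a,b(\cdot))\rangle$. By convex duality, every $f=r(a,b(\cdot))$ satisfies

$$d(f)=\sup_{\|v\|\le1}\Big\{\langle v,f\rangle-\max_{i\le k}\sigma_{Z_i}(v)\Big\}\le W,$$

where

$$W=\sup_{\|v\|\le1}\Big\{\int\sigma_z(v)P(dz)-\frac1k\sum_{i\le k}\sigma_{Z_i}(v)\Big\}.$$

Given $\|v\|\le1$ and $0<\gamma\le1$, start from $v'=0$. As long as some $f\in\mathcal H$ has $|\langle v-v',f\rangle|>\gamma$, add $\pm\gamma f$ to $v'$, using the sign of this inner product. Each step decreases $\|v-v'\|^2$ by at least $\gamma^2$. The procedure therefore stops at one of at most $(2|\mathcal H|+1)^{1/\gamma^2}$ vectors, and then $|\sigma_{Z_i}(v)-\sigma_{Z_i}(v')|\le\gamma$ for all $i\le k$.

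Dudley's bound gives $EW\le C\sqrt{qV/k}\,\log k$. Changing one $Z_i$ changes $W$ by at most $2/k$, so $\operatorname{var}W\le C/k$. The lemma follows.

We next define two smoothing maps $\Phi:\mathbb R^\Omega\to\mathbb R^\Omega$, each depending only on $\mathcal H$. The *entropic smoother* is $\Phi y=\sum_{f\in\mathcal H}\pi_ff$, where the probability vector $\pi$ minimizes

$$\Big\|\sum_f\pi_ff-y\Big\|^2+\frac1n\sum_f\pi_f\log(|\mathcal H|\pi_f).$$

The *linear smoother*, used only when $2^q\ge n^{5V}$, is the orthogonal projection on the span of a smallest $L^1$ net of radius $1/n$ in $\mathcal H$. Ties among nets are broken in a fixed order.

**Lemma 2:** Both smoothers satisfy

$$\|\Phi y-\Phi y'\|\le\|y-y'\|, \tag{2}$$

$$\|\Phi y-y\|^2\le2d(y)^2+CqV/n. \tag{3}$$

Moreover, there is a function $\kappa$, depending only on $\mathcal H$, with $\|\kappa\|^2\le1/n$ and the following property. If $y$ is changed at a single point $\omega$ by at most one, then $(\Phi y)(\omega)$ changes by at most $\kappa(\omega)$.

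*Proof:* For the entropic smoother, (3) holds because the penalty lies between $0$ and $n^{-1}\log|\mathcal H|$. Let $u=\Phi y$ and $u'=\Phi y'$ have weights $\pi,\pi'$. These weights are positive, and $2\langle u-y,f\rangle+n^{-1}\log\pi_f$ does not depend on $f$. Subtract the corresponding expression for $y'$, multiply by $\pi_f-\pi'_f$, and sum. This gives

$$\|u-u'\|^2+\frac1{2n}\sum_f(\pi_f-\pi'_f)\log\frac{\pi_f}{\pi'_f}=\langle y-y',u-u'\rangle.$$

By Pinsker's inequality, the sum is at least $(\sum_f|\pi_f-\pi'_f|)^2\ge\|u-u'\|_\infty^2$. Hence (2) holds. If $y,y'$ differ at one point by at most one, the right side is at most $2^{-q}\|u-u'\|_\infty$. So we may take $\kappa=2n2^{-q}\le2/n$.

For the linear smoother, (2) is immediate. Every member of the convex hull of $\mathcal H$ is within $n^{-1/2}$ of the span, which gives (3). Since $\mathcal H$ is a union of at most $n$ classes of dimension at most $V$, the rank of $\Phi$ is at most $ne(V+1)(2en)^V\le n^{4V}$. Let $\kappa(\omega)\in[0,1]$ be the diagonal entries of its matrix. Their sum is the rank, so $\|\kappa\|^2\le n^{4V}2^{-q}\le1/n$. This proves the lemma.

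Let $\Omega_s$ be the set of $\omega$ that first differ from $c$ in coordinate $s$. It has measure $2^{-s}$. For $a\in\mathcal Z^h$ put $y(c)=0$ and

$$y(\omega)=\frac1m\sum_{z\in T_s}\ell(z;a,b(\omega)),\qquad\omega\in\Omega_s.$$

The basic estimate is

$$\Lambda(a,G,c)=(\Phi y)(c).$$

Its dependence on $B$ and the reference points is suppressed. The argument $a$ enters through $y$ only.

**Lemma 3:** Let $S\subseteq\{1,\dots,q\}$. For $s\in S$ let $G_s=G_{s,i_s}$, with $i_s$ fixed. For $s\notin S$ let $G_s$ be a new independent block with distribution $P^m$. Let $c$ be uniform on $\Omega$ and independent of everything else. Then, for either smoother,

$$E\big(\Lambda(A,G,c)-L_n\big)^2\le2^{|S|}\delta^2,\qquad\delta^2=C\Big(\frac{q^2}m+\frac{qV\log^2n}n\Big).$$

*Proof:* Put $U_s^{c_s}=T_s$ and $U_s^{1-c_s}=G_s$. Then $b(\omega)=(U_1^{\omega_1},\dots,U_q^{\omega_q},R)$. Let $\mathcal G$ be generated by all the blocks $U_s^0,U_s^1$, by $R$, and by the members of $A$ outside the blocks $G_s$, $s\in S$.

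Given $c$, the observations generating $\mathcal G$ are i.i.d. with distribution $P$. Hence $c$ is independent of $\mathcal G$. The objects $b(\cdot)$, $\mathcal H$, $\Phi$, and $\kappa$ are determined by $\mathcal G$, while $A$ is determined by $\mathcal G$ and $(c_s)_{s\in S}$.

If a random function $v$ on $\Omega$ is determined by $\mathcal G$ and $(c_s)_{s\in J}$, then

$$Ev(c)^2\le2^{|J|}E\|v\|^2. \tag{4}$$

Indeed, given this information, $c$ is uniform on a set of measure $2^{-|J|}$.

Let $f=r(A,b(\cdot))$, so that $f(c)=L_n$. With $a=A$, put

$$\eta_s=(y-f)I_{\Omega_s},\qquad y_0=f,\qquad y_s=f+\eta_1+\dots+\eta_s.$$

Given $c$ and $\omega\in\Omega_s$, the block $T_s$ is independent of $(A,b(\omega))$. So $y(\omega)$ is conditionally an average of $m$ independent Bernoulli variables with mean $f(\omega)$, and

$$E\|\eta_s\|^2\le\frac{2^{-s}}{4m}.$$

The function $\Delta_s=\Phi y_s-\Phi y_{s-1}$ is determined by $\mathcal G$ and the coordinates of $c$ in $\{1,\dots,s\}\cup S$. By (4) and (2),

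$$E\Delta_s(c)^2\le2^{s+|S|}E\|\eta_s\|^2\le\frac{2^{|S|}}{4m}.$$

By (4), (3), and Lemma 1,

$$E\big((\Phi f-f)(c)\big)^2\le2^{|S|}\,\frac{CqV\log^2n}n.$$

Finally, $y$ and $y_q$ differ only at $c$, and there by at most one. Therefore

$$|\Lambda(A,G,c)-L_n|\le\kappa(c)+\sum_{s=1}^q|\Delta_s(c)|+|(\Phi f-f)(c)|.$$

Since $E\kappa(c)^2\le1/n$, Minkowski's inequality completes the proof.

**Proof of Theorem 1:** Use the entropic smoother, so that $0\le\Lambda\le1$. Take

$$q=\lceil2\log_2n\rceil,\qquad m=\Big\lfloor\alpha\sqrt{n/(q^3V)}\Big\rfloor,\qquad N=\lfloor n/(4qm)\rfloor,$$

where $\alpha>0$ is a small universal constant. If $m=0$ the asserted bound is trivial, so assume $m\ge1$. Put $G^{(i)}=(G_{1,i},\dots,G_{q,i})$. Draw $c$ uniformly, and let $\hat L_n$ be a median of $\Lambda(A,G^{(i)},c)$, $1\le i\le N$.

Condition on $c$, $B$, and the reference points. The $G^{(i)}$ remain i.i.d. with distribution $P^{qm}$. Consider the sets

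$$\{G:\Lambda(a,G,c)\ge u\},\qquad\{G:\Lambda(a,G,c)\le u\},$$

for all $a\in\mathcal Z^h$ and real $u$. At any $N$ given values of $G$, the parameter $a$ enters only through the losses of $qm$ test points on at most $N2^q$ second halves. By Sauer's bound, the sets pick out at most

$$2(N+1)(N2^q+1)^{Vqm}\le\exp(Cq^2Vm)\le\exp\big(C\alpha\sqrt{nqV}\big)$$

subsets. On the other hand, $N\ge\sqrt{nqV}/(8\alpha)$. For small $\alpha$, all frequencies are therefore within $1/4$ of their probabilities, except on an event of probability at most $C/n$.

Outside that event we may take $a=A$ and $u=\hat L_n$. Both sets then have frequency at least $1/2$, and hence probability at least $1/4$. On one of them, $|\Lambda-L_n|\ge|\hat L_n-L_n|$. Thus

$$(\hat L_n-L_n)^2\le4\int\big(\Lambda(A,G,c)-L_n\big)^2P^{qm}(dG).$$

Lemma 3 with $S=\emptyset$ gives

$$E(\hat L_n-L_n)^2\le4\delta^2+C/n\le Cq^{7/2}\sqrt{V/n},$$

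as required.

**Proof of Theorem 2:** Use the linear smoother. For an integer $j\ge1$ to be chosen, take

$$q=\lceil5V\log_2n\rceil,\qquad N=\big\lceil4q^4(14n^{2/j})^2\big\rceil,\qquad m=\lfloor n/(4qN)\rfloor.$$

We construct an estimate with

$$E(\hat L_n-L_n)^2\le C(6q)^{2j}q^7n^{-1+4/j}. \tag{5}$$

If $m=0$ this is trivial. Otherwise $\delta^2\le Cq^7n^{-1+4/j}$.

By linearity, $\Lambda=m^{-1}\sum_z\varphi_z$. Here the sum runs over the $qm$ members of $T_1,\dots,T_q$, and for $z$ in $T_s$,

$$\varphi_z(a,G,c)=\Big(\Phi\big[I_{\Omega_s}\,\ell(z;a,b(\cdot))\big]\Big)(c).$$

In the setting of Lemma 3, (4) gives

$$E\varphi_z(A,G,c)^2\le2^{s+|S|}2^{-s}=2^{|S|}. \tag{6}$$

Truncate $\varphi_z$ to $[-n,n]$, which changes it by at most $\varphi_z^2/n$. Let $\psi_z(a,G)$ be the average of the truncated value over $c\in\Omega$.

Let $Q=P^m$, and let $Q_s$ be the empirical distribution of $G_{s,1},\dots,G_{s,N}$. The estimate $\hat L_n$ is the point of $[0,1]$ nearest to

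$$\tilde L_n=\frac1m\sum_z\int\psi_z(A,G)\prod_{s=1}^qQ_s(dG_s).$$

To analyze it, introduce the random polynomial

$$F(t)=\frac1m\sum_z\int\psi_z(A,G)\prod_{s=1}^q\big(Q+t(Q_s-Q)\big)(dG_s)-L_n=\sum_{k=0}^qF_kt^k.$$

Then $F(1)=\tilde L_n-L_n$. We show that $F$ is small near zero and that its high coefficients are small, and then extrapolate to $t=1$.

*1) Values near zero.* For $0\le t\le1/q$, the product measure is a mixture of the situations in Lemma 3, with weight $t^{|S|}(1-t)^{q-|S|}$ on the set $S$. The mean of $2^{|S|}$ under these weights is $(1+t)^q\le3$. Write $F(t)=H(t)+H^*(t)$, where $H$ is defined like $F$ but without truncation. Jensen's inequality, Lemma 3, and (6) give

$$EH(t)^2\le3\delta^2,\qquad E|H^*(t)|\le3q/n. \tag{7}$$

*2) Coefficients.* For $k\ge1$ we have $F_k=m^{-1}\sum_z\sum_{|S|=k}Y_{z,S}(A)$, where

$$Y_{z,S}(a)=\int\psi_z(a,G)\prod_{s\in S}(Q_s-Q)(dG_s)\prod_{s\notin S}Q(dG_s).$$

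Fix $z$ and $S$, and condition on $B$ and the reference points. We bound $E\sup_aY_{z,S}(a)^2$. By Jensen's inequality, it suffices to do so with the $G_s$, $s\notin S$, held at arbitrary fixed values.

Symmetrize successively in the $k$ independent samples $(G_{s,i})_{i\le N}$, $s\in S$. This gives the upper bound $4^kE\sup_aY^\circ(a)^2$, where

$$Y^\circ(a)=N^{-k}\sum_{(i_s)_{s\in S}}\Big(\prod_{s\in S}\varepsilon_{s,i_s}\Big)\,\psi_z\big(a,(G_{s,i_s})_{s\in S},(G_s)_{s\notin S}\big)$$

and the $\varepsilon_{s,i}$ are independent signs. Given the blocks, $Y^\circ(a)$ is a polynomial of degree $k$ in the signs, with $L^2$ norm at most $nN^{-k/2}$.

This polynomial depends on $a$ only through the losses of the *single* point $z$ on at most $(N+1)^q$ second halves. Since $N+1\le n$, the number of distinct polynomials is at most $(n^q+1)^V\le e^{q^2}$. The maximum of $e^p$ random variables has $L^p$ norm at most $e$ times the largest of their $L^p$ norms. Bonami's inequality with $p=q^2$ therefore gives

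$$\Big(E\sup_aY_{z,S}(a)^2\Big)^{1/2}\le3n(4q^2/N)^{k/2}.$$

There are $qm$ points $z$ and at most $q^k$ sets $S$. Hence

$$(EF_k^2)^{1/2}\le3qn(4q^4/N)^{k/2}\le3qn\,14^{-k}n^{-2k/j}. \tag{8}$$

*3) Extrapolation.* For $0\le i\le j$ put

$$t_i=\frac i{jq},\qquad w_i=\prod_{l\ne i}\frac{1-t_l}{t_i-t_l}.$$

Lagrange's formula gives $\sum_iw_it_i^k=1$ for $k\le j$. Also

$$\sum_i|w_i|\le\sum_i\frac{(jq)^j}{i!\,(j-i)!}=\frac{(2jq)^j}{j!}\le(6q)^j.$$

For $k>j$ it follows that $|1-\sum_iw_it_i^k|\le1+6^j\le7^k$. Now

$$F(1)=\sum_iw_iF(t_i)+\sum_{k>j}\Big(1-\sum_iw_it_i^k\Big)F_k,$$

and by (8) the last sum has $L^2$ norm at most $3q/n$. By (7), we can thus write $F(1)=W_1+W_2$ with

$$(EW_1^2)^{1/2}\le2(6q)^j\delta+3q/n,\qquad E|W_2|\le3q(6q)^j/n.$$

Since

$$(\hat L_n-L_n)^2\le\min\{1,F(1)^2\}\le4W_1^2+2|W_2|,$$

we obtain (5).

If $q>n$ the theorem is trivial. Otherwise choose $j=\lceil\sqrt{\log n/\log q}\,\rceil$ in (5), and use $\log q\le C\log(V\log n)$. This proves the theorem.

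**Proof of Theorem 3:** Write $x=(t,u)$, and call $\lfloor t\rfloor$ the cell of $x$. Suppose $\nu$ sample points lie in that cell. The rule decides 2 if all of the following hold, and decides 1 otherwise:

- $\nu\le2k$;
- these $\nu$ points and $x$ have distinct first coordinates;
- the polynomial of degree at most $\nu$ through the $\nu+1$ points has a positive coefficient of degree $\nu$.

For fixed $x$, each half of the sample is described by $4k+1$ real numbers: its count in the cell, capped at $2k+1$, and the coordinates of up to $2k$ points. If the $\nu+1$ points are $(t_i,u_i)$, the last two conditions say that the polynomial

$$\prod_{i<l}(t_i-t_l)^2\cdot\sum_i\frac{u_i}{\prod_{l\ne i}(t_i-t_l)}$$

is positive. Allowing for all pairs of counts, the decision is determined by $O(k^2)$ polynomials of degree $O(k^2)$. The bound from [11] quoted in Example 3 shows that the split dimension is at most $Ck\log(k+1)$.

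Put $J=\lceil n/k\rceil$, and let $\xi_{j,d}$, for $0\le j<J$ and $0\le d\le2k$, be independent standard normal variables. For $\epsilon>0$, define a random distribution $P$ by taking $\theta=1$, $t$ uniform on $[0,J)$, and

$$u=\sum_{d=0}^{2k}\epsilon^d\xi_{j,d}(t-j)^d,\qquad j=\lfloor t\rfloor.$$

Let $\nu_j$ be the number of sample points in cell $j$, and call the cell *light* if $\nu_j\le2k$. At least $J/2$ cells are light. In a light cell, the coefficient examined by the rule is $\epsilon^{\nu_j}(\xi_{j,\nu_j}+O(\epsilon))$, uniformly in the nodes. Hence, almost surely as $\epsilon\to0$,

$$L_n\to L^\circ=\frac1J\sum_{j\text{ light}}I_{[\xi_{j,\nu_j}>0]}.$$

Condition on the first coordinates of the sample. The observations in a light cell are equivalent to the coefficients of their interpolating polynomial in $t-j$, of degree less than $\nu_j$. After division by $\epsilon^d$, its coefficient of degree $d$ is $\xi_{j,d}$ plus a linear form in $\xi_{j,\nu_j},\dots,\xi_{j,2k}$ with coefficients $O(\epsilon)$. Given these latter variables, the rescaled observations are therefore normal, with identity covariance and mean tending to zero.

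It follows that the joint law of the data and the variables $\xi_{j,\nu_j}$, $j$ light, is within $o(1)$ in total variation of a law under which the two are independent given the first coordinates. Under that law, any estimate of $L^\circ$ has mean-square error at least the conditional variance of $L^\circ$, which is at least

$$\frac{J/2}{4J^2}=\frac1{8J}\ge\frac k{16n}.$$

We may assume $0\le\hat L_n\le1$. The supremum over $P$ is at least the average over $\xi$ for each $\epsilon$. Letting $\epsilon\to0$ proves the theorem.

## III. Remarks

The upper bounds use only the fact that $\ell$ is an indicator. They extend to any loss with values in $[0,1]$. Attach an independent uniform variable $u$ to each observation, and replace the loss by the indicator that it exceeds the $u$ of the test point. The split dimension is then that of these indicators. The same device handles rules that randomize afresh at each prediction.

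The estimates require knowledge of the classes $\mathcal F_z$, or of any larger classes of dimension at most $V$. In Example 1 one may use all orthants. For fixed $M$, the estimate of Theorem 1 then needs only polynomially many runs of the two base algorithms and the solution of convex programs of polynomial size. No efficiency is claimed for the estimate of Theorem 2. The Gaussian and triangular kernels are handled here by changing the estimate, so nothing is asserted about the deleted estimate for those kernels.

Two questions remain. When $V=n^\gamma$ with $0<\gamma<1$, the theorems place the best guarantee between $V/n$ and $\sqrt{V/n}$, up to logarithms, but do not determine it. Also, the split dimension measures communication in one direction. We do not know whether $L_n$ is always estimable when each decision is reached by a short but otherwise arbitrary exchange of messages between the two halves.
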